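\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\br}[1]{[\![#1]\!]}
\newcommand{\an}[1]{\langle #1\rangle}
\newcommand{\M}{\hat{K}}
\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\tg}{\mathit{tan}}
\newcommand{\gen}{\mathit{gen}}
\newcommand{\num}{\mathit{num}}
\newcommand{\dat}{\mathit{dat}}
\newcommand{\base}{\mathit{base}}
\newcommand{\val}{\mathit{val}}
\newcommand{\st}{\mathit{st}}
\newcommand{\tc}{\mathit{tc}}
\newcommand{\simu}{\mathit{sim}}
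\newcommand{\loc}{\mathit{loc}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\eff}{\models_{\mathrm{eff}}}
\renewcommand{\phi}{\varphi}

\title{Action versus effort on topological spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the logic of knowledge, epistemic actions and arbitrary epistemic actions on spaces that carry one topology for each agent. Knowledge is interior, actions are finite preordered action models executed by product update, and the quantifier ranges over actions with quantifier-free preconditions. The corresponding logic for $S5$ is known to be decidable. We show that on topological models, and also on $S4$ Kripke models, validity is $\Pi^1_1$-complete, so that there is no recursive axiomatization. This holds for any finite number of agents, even one, and without common knowledge. If the quantifier instead ranges over actions whose preconditions are arbitrary sets, in the manner of the effort modality, the logic is decidable. Its validities are exactly the formulas that the first semantics validates on finite models.
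\end{abstract}

\section{Introduction}

In \cite{MP}, Moss and Parikh add to the logic of knowledge an \emph{effort} modality. It ranges over all the open sets to which an agent's range of possibilities may shrink, whether or not these sets can be described. In \cite{APAL}, Balbiani et al.\ study a modality that ranges over public announcements, and thus only over sets defined by quantifier-free formulas. Van Ditmarsch, Knight and \"Ozg\"un \cite{DKO} bring the two traditions together in a multi-agent logic of arbitrary announcements on topological spaces. For a single agent the two modalities have since been shown to coincide \cite{BOV}.

The paper \cite{DKO} closes with questions about finitary axiomatization, decidability, and the precise relation between announcement and effort. It singles out $S4$ knowledge as topologically interesting. It also proposes to give each agent a separate topology and to quantify over epistemic actions instead of announcements. We take up these three questions for such a logic, with the language
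\[
\phi::= p\mid\neg\phi\mid\phi\wedge\phi\mid K_i\phi\mid[E,e]\phi\mid\Box\phi .
\]
No semantics for it is fixed in \cite{DKO}, and we use standard ingredients. The modality $K_i$ is the interior operator of the topology of agent $i$, and $[E,e]$ is the product update of \cite{BMS}, so preconditions need not be open. The formula $\Box\phi$ says that $\phi$ holds after every action with $\Box$-free preconditions. On preorders this is the arbitrary action model logic of Hales \cite{Hales13} for the class $S4$.

There is good reason to expect this logic to behave well. Arbitrary announcement logic is undecidable for several agents \cite{ADF}, but passing to arbitrary actions removes the difficulty on the classes $K$, $K45$ and $S5$. There the action quantifier can be eliminated, the logic is decidable, and definability plays no role: the quantifier coincides with the purely semantic refinement quantifier \cite{Hales13,FHT,Hales16}. We show that all of this fails on topological spaces.

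\begin{itemize}
\item For any finite non-empty set of agents, validity is $\Pi^1_1$-complete, both on all topological models and on $S4$ Kripke models. For one agent it is $\Pi^1_1$-hard on the real line (Theorem \ref{main}).
\item If $\Box$ ranges over finite actions with arbitrary sets as preconditions, which we call the \emph{effort semantics}, then validity is decidable (Theorem \ref{dec}). The two semantics agree on finite models, and the effort semantics has the finite model property (Corollary \ref{fin}).
\item Under the effort semantics, $\Box\phi$ holds iff $\phi$ holds after every action of the language, with no restriction on its preconditions (Proposition \ref{unres}). In this sense the high complexity is caused by the customary restriction to $\Box$-free preconditions.
\end{itemize}

The challenge in the lower bound is that an action can copy points and cut links. It can therefore destroy the grids used in undecidability proofs for announcements, and it can counterfeit local patterns. What a finite action cannot do is create a \emph{tangle}, a set in which two given colours are both dense. Hence $\Diamond$ can say that there is a \emph{definable} tangle. We place a tangle below an infinite alternating chain, and let the two see differently transformed copies of the same data. The tangle can stay undefinable only if each formula satisfied in its copy is also satisfied in the copy seen by the chain. Such inclusions describe the steps of a register machine. A second use of tangles forces the numbers guessed by the machine to be finite.

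Section \ref{logic} defines the logic and gives an example separating the two semantics. Section \ref{hard} proves $\Pi^1_1$-completeness, and Section \ref{effort} treats effort. Section \ref{comp} discusses related work, after which we conclude.

\section{The logic of arbitrary actions}\label{logic}

Throughout, $\mathit{Prop}$ is a countably infinite set of variables and $\cA$ is a finite set of agents with $1\in\cA$.

\subsection{Syntax}

\begin{definition}
The language $\cL$ is given by the grammar above, where $p\in\mathit{Prop}$, $i\in\cA$, $E$ is an action and $e\in E$. An \emph{action} is a finite set of events, with a preorder $\le_i$ for each agent and a precondition $\pre(e)\in\cL$ for each event. A formula is \emph{static} if it contains neither actions nor $\Box$. An action is \emph{static} if its preconditions are.
\end{definition}

Events are taken from a fixed countable set. The duals of $K_i$, $[E,e]$ and $\Box$ are $\M_i$, $\an{E,e}$ and $\Diamond$. We write $\an{\psi}$ for $\an{E,e}$ when $e$ is the only event and $\pre(e)=\psi$.

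\subsection{Structures}

\begin{definition}
A \emph{model} $\cM=(X,(\tau_i)_{i\in\cA},V)$ consists of a set $X$, topologies $\tau_i$ on $X$, and a valuation $V:\mathit{Prop}\to\mathcal P(X)$. It is \emph{preordered} if each $\tau_i$ consists of the up-sets of a preorder. A \emph{morphism} is a map between models that is continuous and open for every agent and preserves the truth values of the variables.
\end{definition}

Preordered models are the $S4$ Kripke models. In a preorder, `above' is meant weakly, the \emph{cone} of a point is the set of points above it, and a \emph{cluster} is a maximal set of points that are all above each other. We write $\Int_i$ and $\Cl_i$ for interior and closure in $\tau_i$.

Let $E$ be a finite set with preorders $\le_i$, and let $X_e\subseteq X$ for $e\in E$. The \emph{update} of $\cM$ by $(X_e)_{e\in E}$ has domain $\{(x,e)\mid x\in X_e\}$. Its topology for agent $i$ is inherited from the product of $\tau_i$ and the up-set topology of $\le_i$, and $(x,e)$ satisfies the same variables as $x$. The projection $\pi(x,e)=x$ is continuous. A subset $W$ of the update has \emph{slices} $W_e=\{x\mid(x,e)\in W\}$, and for every point $(x,e)$ of the update
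\begin{equation}\label{cl}
(x,e)\in\Cl_iW\quad\text{iff}\quad x\in\Cl_i\textstyle\bigcup_{f\ge_ie}W_f .
\end{equation}

\subsection{Semantics}

\begin{definition}
Write $\br{\phi}$ for the set of points of $\cM$ that satisfy $\phi$, and $\cM\otimes E$ for the update of $\cM$ by $(\br{\pre(e)})_{e\in E}$. Variables and Boolean connectives are interpreted as usual, and
\[
\begin{array}{lll}
\cM,x\models K_i\phi&\text{iff}&x\in\Int_i\br{\phi},\\
\cM,x\models[E,e]\phi&\text{iff}&\cM,x\models\pre(e)\text{ implies }\cM\otimes E,(x,e)\models\phi,\\
\cM,x\models\Box\phi&\text{iff}&\cM,x\models[E,e]\phi\text{ for all static }E\text{ and all }e\in E.
\end{array}
\]
The \emph{effort semantics} $\eff$ has the same clauses, except that $\cM,x\eff\Box\phi$ iff $\phi$ holds at every point $(x,e)$ of every update of $\cM$ by a finite family of arbitrary sets.
\end{definition}

We use $\models$ unless effort is mentioned. A set is \emph{definable} if it is the extension of a static formula. By (\ref{cl}), the following reduction laws are valid:
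\[
\begin{array}{ll}
\an{E,e}p\leftrightarrow\pre(e)\wedge p,&
\an{E,e}(\phi\wedge\psi)\leftrightarrow\an{E,e}\phi\wedge\an{E,e}\psi,\\[2pt]
\an{E,e}\neg\phi\leftrightarrow\pre(e)\wedge\neg\an{E,e}\phi,\quad&
\an{E,e}\M_i\phi\leftrightarrow\pre(e)\wedge\M_i\bigvee_{f\ge_ie}\an{E,f}\phi .
\end{array}
\]
So every $\Box$-free formula is equivalent to a static one, and we treat it as static. In particular, for static $E$ the slices of a definable subset of $\cM\otimes E$ are definable in $\cM$.

\begin{lemma}\label{inv}
If $h:\cM\to\cM'$ is a morphism, then $x$ and $h(x)$ satisfy the same formulas. In particular, truth is unchanged in a subspace that is open for all agents.
\end{lemma}
\begin{proof}
Preimages under $h$ commute with interior, which settles static formulas. If $h$ preserves the truth values of the preconditions of $E$, then $\cM\otimes E$ is the full preimage of $\cM'\otimes E$ under the continuous open map $h\times\mathrm{id}$. This map therefore restricts to a morphism. The claim follows by induction on formulas.
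\end{proof}

Until the end of Section \ref{hard}, the symbols $K$, $\M$, $\Cl$, $\le$ and all topological terms refer to agent $1$ when no agent is named. When we build an action, or add events to one, we only describe $\le_1$. The other agents relate each new event to itself alone. The one exception is the following construction.

\begin{lemma}[Splitting]\label{split}
Let $E$ be static and let $Y\subseteq\cM\otimes E$ be open with definable slices. Let $E^Y$ have, for $e\in E$, an event $(e,1)$ executable on $Y_e$ and an event $(e,0)$ executable on $\br{\pre(e)}\setminus Y_e$. Put $(e,s)\le_1(f,s')$ iff $e\le_1f$ and $s\le s'$, and for $i\ne1$ put $(e,s)\le_i(f,s')$ iff $e\le_if$. Then $\cM\otimes E^Y\cong\cM\otimes E$.
\end{lemma}
\begin{proof}
Forgetting $s$ is a bijection. Under it the topologies of the agents $i\neq1$ correspond. The new topology of agent $1$ is generated by the old one and $Y$, which was already open.
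\end{proof}

\subsection{Tangles}

Fix a finite list of variables. A \emph{colour} is a formula saying that a given one of them is true and the others are false. We use pairs of colours $r_j,g_j$, all distinct, and put $c_j=r_j\vee g_j$.

\begin{definition}
A \emph{$j$-tangle} is a set $S\subseteq\br{c_j}$ in which both $S\cap\br{r_j}$ and $S\cap\br{g_j}$ are dense. We put
\[
\tg_j=c_j\wedge K(c_j\to\M r_j\wedge\M g_j),\qquad T_j=\Diamond\tg_j .
\]
\end{definition}

Unions of $j$-tangles, their intersections with open sets, and their images under $\pi$ are again $j$-tangles. In every model $\br{\tg_j}$ is a $j$-tangle.

\begin{lemma}\label{tangle}
The following are equivalent:
\begin{enumerate}
\item $\cM,x\models T_j$;
\item $x$ lies in a definable $j$-tangle;
\item $x$ lies in a $j$-tangle $S\cap U$ with $S$ definable and $U$ open.
\end{enumerate}
They hold if $\cM$ is preordered, $x$ lies in some $j$-tangle, and only finitely many $c_j$-points are above $x$.
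\end{lemma}
\begin{proof}
For $1\Rightarrow2$, project $\br{\tg_j}$ from the witnessing update. The step $2\Rightarrow3$ is trivial. For $3\Rightarrow1$, use the one-event action executable on $S$.

For the last claim let $\lambda_0=\top$ and $\lambda_{m+1}=\M(r_j\wedge\M(g_j\wedge\lambda_m))$. Points of a $j$-tangle satisfy every $\lambda_m$. Let $m$ exceed the number of $c_j$-points in the cone $U$ of $x$. By the pigeonhole principle, a point of $U$ satisfies $\lambda_m$ iff some cluster above it contains both colours. So $\br{c_j\wedge\lambda_m}\cap U$ is a $j$-tangle containing $x$.
\end{proof}

\subsection{Example}\label{ex}

The \emph{ladder} consists of a two-point cluster, coloured $r_0$ and $g_0$, strictly below an infinite chain $\cdots<b_2<b_1<b_0$ whose colours alternate between $r_0$ and $g_0$. Points of the same colour have the same valuation.

\begin{lemma}\label{ladder}
Let $\cM$ be a preordered model in which the agents $i\ne1$ have the identity relation and the $c_0$-points form a ladder. Suppose that every point outside the ladder satisfies the same static formulas as some point above $b_0$. Then $T_0$ is false throughout $\cM$.
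\end{lemma}
\begin{proof}
We show by induction on formulas that, for $l\ge2m$, the point $b_l$ agrees with the cluster point of its colour on static formulas of modal depth at most $m$. Only the case $\M\psi$ needs attention. Whatever is above $b_l$ is above the cluster. Conversely, let $w$ be above the cluster and satisfy $\psi$. If $w$ is outside the ladder, the hypothesis gives a $\psi$-point above $b_l$. If $w$ is in the ladder but not above $b_l$, then by induction one of $b_l,b_{l-1}$ satisfies $\psi$.

Hence a non-empty definable $0$-tangle contains some $b_l$. For the least such $l$ it meets the cone of $b_l$ in a single point, which is impossible.
\end{proof}

Now add to the ladder a point of a new colour $t$, above the cluster only. Then $c_0\wedge\M t$ defines the cluster, so $T_0$ holds there. Restricting to $c_0$ leaves the bare ladder, where $T_0$ fails. Thus
\begin{equation}\label{sep}
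T_0\to\an{c_0}T_0
\end{equation}
is not valid. Under the effort semantics $T_0$ says that the point lies in some $0$-tangle, definable or not, so (\ref{sep}) is valid.

\section{Non-axiomatizability}\label{hard}

\begin{theorem}\label{main}
For every finite non-empty set of agents, validity on all models and validity on preordered models are $\Pi^1_1$-complete. Validity is $\Pi^1_1$-hard on every class that contains the countable preordered models and, for one agent, on the class of models based on the real line. The lower bounds hold for formulas in which all actions are static and $\Box$ is nested at most twice.
\end{theorem}

A \emph{guessing machine} has registers $1,\dots,k$ that hold natural numbers, and finitely many states, among them $q_0$. Each state carries one instruction, of one of four kinds:
\begin{itemize}
\item increment register $j$ and go to $q'$;
\item if register $j$ is zero go to $q'$, and otherwise decrement it and go to $q''$;
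\item put an arbitrary natural number in register $1$ and go to $q'$;
\item halt.
\end{itemize}
A configuration is a pair $(q,\vec n)$ with $\vec n\in\mathbb N^k$. It is $\Sigma^1_1$-hard to decide whether there is an infinite run from $(q_0,\vec0)$. Indeed, it is $\Sigma^1_1$-complete to decide whether a primitive recursive tree of finite sequences of numbers has an infinite branch \cite{Rogers}. Since register machines compute all recursive functions \cite{Minsky}, a machine can store a sequence, repeatedly extend it by a guessed number, and halt when it leaves the tree.

We fix a guessing machine and construct a formula $\Phi$ that is satisfiable iff the machine has an infinite run.

\subsection{The encoding}

The colours are $t$, $d$, one colour $s_q$ for each state, and $r_j,g_j$ for $0\le j\le k$. The \emph{data colours} are $d$ and the $r_j,g_j$ with $j\ge1$, and $\dat$ is their disjunction.

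A vector $\vec n$ is meant to be represented by an \emph{item}. This is a cluster with one point of each data colour, called the \emph{generator}, strictly below $k$ mutually incomparable chains, called the \emph{numerals}. Read upwards, the $j$th numeral has the colours $(r_jg_j)^{n_j}$. An action can increment a register by placing copies of two generator points below its numeral. We cannot force a model to consist of items, so we work with the following formulas, which make sense in any model. Here $\eta=\dat\wedge\M d$, and $\gamma$ ranges over the data colours.
\[
\begin{array}{ll}
\gen=\eta\wedge K\big(\eta\to\bigwedge_\gamma\M(\eta\wedge\gamma)\big),\qquad&\num=\dat\wedge\neg\M d,\\[3pt]
\st(\phi)=\gen\wedge K(\gen\to\phi),&\alpha_q=\st(\M s_q),\\[3pt]
h_{j,0}=\top,&h_{j,m+1}=\M\big(\num\wedge r_j\wedge\M(\num\wedge g_j\wedge h_{j,m})\big),\\[3pt]
v_{j,m}=h_{j,m}\wedge\neg h_{j,m+1},&\val(\vec n)=\st\big(\bigwedge_{j=1}^kv_{j,n_j}\big).
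\end{array}
\]
The sets $\br{h_{j,m}}$ are closed and decrease with $m$. A \emph{guard} is a formula $\st(\phi)$ with $\phi$ static; we count $\gen$ as the guard $\st(\top)$. The extension of a guard is relatively open in $\br{\gen}$. Every data colour is dense in every relatively open subset of $\br{\gen}$.

\begin{definition}
Let $\alpha$ be a guard and let $\vec u$ be $\vec0$ or a unit vector $\vec1_j$. The \emph{data action} $D(\alpha,\vec u)$ has a least event $\iota$ with precondition $\alpha$. Strictly above $\iota$ are $k$ mutually incomparable chains, the \emph{branches}. If $u_j=0$, branch $j$ is one event with precondition $\num\wedge c_j$. If $u_j=1$, it has three events with preconditions $\alpha\wedge r_j$, $\alpha\wedge g_j$, $\num\wedge c_j$, in ascending order. The data action $D^-(\alpha)$ is $D(\alpha,\vec0)$ without branch $1$. We abbreviate $\an{D,\iota}$ to $\an{D}$.
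\end{definition}

\begin{lemma}\label{data}
Let $D$ be a data action with guard $\alpha$, and let $y\in\br{\alpha}$.
\begin{enumerate}
\item In $\cM\otimes D$, $\gen$ holds exactly at the points with event $\iota$, and $\num$ exactly at the others.
\item If branch $j$ has one event, then $(y,\iota)\models h_{j,m}$ iff $y\models h_{j,m}$.
\item If branch $j$ has three events, then $y\models\st(h_{j,m})$ implies $(y,\iota)\models h_{j,m+1}$, which in turn implies $y\models h_{j,m}$.
\item If $D=D(\alpha,\vec u)$, then $\br{\alpha\wedge\val(\vec n)}\subseteq\br{\an{D}\val(\vec n+\vec u)}\subseteq\Cl\br{\alpha\wedge\val(\vec n)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 holds because all data colours are dense in $\br{\alpha}$, while $d$ does not occur in the branches. Item 2 follows from item 1 and (\ref{cl}) by induction on $m$.

For item 3, the same induction shows that $h_{j,m}$ is evaluated at the upper two events of branch $j$ just as in $\cM$. Hence $(y,\iota)\models h_{j,m+1}$ iff
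\[
y\models h_{j,m+1}\vee\M\big(\alpha\wedge r_j\wedge\M((\alpha\vee\num)\wedge g_j\wedge h_{j,m})\big).
\]
This implies $h_{j,m}$, because $\br{h_{j,m}}$ is closed. It follows from $\alpha\wedge\st(h_{j,m})$ by density of the colours.

The first inclusion in item 4 is immediate from items 1--3, and so is the second when $\vec u=\vec0$. Let $\vec u=\vec1_j$ and $(y,\iota)\models\val(\vec n+\vec u)$. There is a relatively open $G\subseteq\br{\alpha}$ containing $y$ such that $\bigwedge_lv_{l,n_l+u_l}$ holds on $G\times\{\iota\}$. By item 3, $G\subseteq\br{h_{j,n_j}}$, and $\br{h_{j,n_j+1}}$ includes no non-empty relatively open subset of $G$. So $G\setminus\br{h_{j,n_j+1}}$ is dense and open in $G$. With item 2 we see that it satisfies $\alpha\wedge\val(\vec n)$.
\end{proof}

The next actions serve to keep guesses finite. They discard the colour $d$, by which generators are recognized, and lengthen the first numeral by $m$ steps.

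\begin{definition}
The action $H_m$ has events $e_0,\dots,e_{2m+1},e_\infty$. The events $e_0,e_1$ form a cluster, and $e_1<e_2<\dots<e_{2m+1}<e_\infty$. The precondition of $e_s$ is $\gen\wedge r_1$ for even $s$, $\gen\wedge g_1$ for odd $s$, and $\num\wedge c_1$ for $s=\infty$. For static $\sigma$ let
\[
\theta^\sigma_m=\big(\an{H_m,e_0}\sigma\vee\an{H_m,e_1}\sigma\big)\wedge\neg\M\textstyle\bigvee_{e\ne e_0,e_1}\an{H_m,e}\sigma .
\]
\end{definition}

Thus $\theta_m^\sigma$ says that $\sigma$ still tells the generator from the lengthened numeral.

\begin{lemma}\label{pump}
\ \begin{enumerate}
\item $\an{D(\gen,\vec u)}\theta^\sigma_m\leftrightarrow\theta^\sigma_{m+u_1}$ is valid.
\item If $m$ exceeds the modal depth of $\sigma$, then $\theta_m^\sigma$ is unsatisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By Lemma \ref{data}.1, the pairs of events that occur in $(\cM\otimes D(\gen,\vec u))\otimes H_m$ are $(\iota,e_0),\dots,(\iota,e_{2m+1})$, followed by the pairs $(f,e_\infty)$ with $f$ in branch $1$. Their order, and the subsets of $X$ on which they are executable, are those of $H_{m+u_1}$. This gives an isomorphism with $\cM\otimes H_{m+u_1}$ that respects the projections to $X$ and the events $e_0,e_1$. As $\iota$ is least, the claim follows from (\ref{cl}).

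2. Let $l\le m$. We claim that a static $\phi$ of depth at most $l$ has the same slice at $e_s$ as at $e_{s'}$ whenever $s,s'\le2(m-l)+1$ have equal parity. We use induction on $\phi$. The two events have the same precondition, which settles variables, Boolean connectives and $\M_i$ for $i\ne1$. Let $\phi=\M\psi$. By induction, each event with index at most $2(m-l)+1$ has the same $\psi$-slice as $e_{2(m-l)+2}$ or $e_{2(m-l)+3}$, and these two events lie above both $e_s$ and $e_{s'}$. So the union in (\ref{cl}) is the same for $e_s$ and $e_{s'}$. This proves the claim. For $l=m-1$ it says that $\sigma$ has the same slices at $e_0,e_1$ as at $e_2,e_3$. So $\theta^\sigma_m$ is false everywhere.
\end{proof}

A \emph{rule} is a list $\rho=(D_0;D_1,\dots,D_l)$ of data actions. It is meant to say that whatever $D_0$ produces is also produced by one of $D_1,\dots,D_l$. A state $q$ contributes the following rules, according to its instruction:
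\[
\begin{array}{ll}
\text{increment:}&\big(D(\alpha_q,\vec1_j);\ D(\alpha_{q'},\vec0)\big),\\[2pt]
\text{test:}&\big(D(\st(\M s_q\wedge\neg h_{j,1}),\vec0);\ D(\alpha_{q'},\vec0)\big)\ \text{ and }\
\big(D(\st(\M s_q\wedge h_{j,1}),\vec0);\ D(\alpha_{q''},\vec1_j)\big),\\[2pt]
\text{guess:}&\big(D^-(\alpha_q);\ D^-(\alpha_{q'})\big).
\end{array}
\]
There is one further rule, the \emph{predecessor rule}
\[
\big(D(\gen,\vec0);\ D(\gen,\vec1_1),\ D(\st(\neg h_{1,1}),\vec0)\big).
\]

Let $\base=c_0\wedge\M t$. The action $E_\rho$ consists of disjoint copies of $D_0,\dots,D_l$ and two more events $a$ and $b$. The event $a$ has precondition $\base$ and lies strictly below all other events. The event $b$ has precondition $c_0\wedge\neg\base$ and lies strictly below the events of $D_1,\dots,D_l$, but not below those of $D_0$.

\begin{definition}
We put $\Phi=\base\wedge K\Psi$, where $\Psi$ is the conjunction of the following formulas.
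\[
\begin{array}{ll}
(\Psi1)&\base\to\M(\base\wedge r_0)\wedge\M(\base\wedge g_0)\wedge\M(\alpha_{q_0}\wedge\val(\vec0))\\[2pt]
(\Psi2)&\neg s_q,\quad\text{for each halting state }q\\[2pt]
(\Psi3)&[E_\rho,a]\neg T_0,\quad\text{for each rule }\rho\\[2pt]
(\Psi4)&[H_0,e_0]T_1\wedge(\num\to\neg T_1)\\[2pt]
(\Psi5)&\Box\big(T_0\wedge K(c_0\to\M t)\to\an{c_0}T_0\big)\\[2pt]
(\Psi6)&\Box\big(\tg_0\wedge K(c_0\to\M T_1)\to\Diamond(\tg_0\wedge K(c_0\to\M\tg_1))\big)
\end{array}
\]
\end{definition}

In the intended model $\br{\base}$ is finite. The formulas $(\Psi5)$ and $(\Psi6)$ record the two consequences of this finiteness that we need.

\subsection{From runs to models}

\begin{proposition}\label{runmodel}
If the machine has an infinite run, then $\Phi$ is satisfiable in a countable preordered model. For one agent it is also satisfiable on the real line.
\end{proposition}
\begin{proof}
Start with the ladder and the $t$-point of Section \ref{ex}. Above $b_0$ place mutually incomparable items, of two sorts. For each configuration $(q,\vec n)$ of the run there is an item for $\vec n$, with an extra maximal point of colour $s_q$ above its generator and incomparable with its numerals. For each $\vec n\in\mathbb N^k$ there is a spare item for $\vec n$ without such a point. Each point satisfies only the variable of its colour, and the agents $i\ne1$ have the identity relation. Call this model $\cM$.

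Here $\base$ defines the cluster of the ladder, $\gen$ the generators, and $\num$ the numerals. The formulas $\alpha_q$ and $\val(\vec n)$ have their intended meanings. We check that $\Psi$ holds everywhere. This is clear for $(\Psi1)$ and $(\Psi2)$.

$(\Psi3)$\ \ Let $y$ be in the generator of an item for $\vec n$ and satisfy $\alpha$. The cone of $(y,\iota)$ in $\cM\otimes D(\alpha,\vec u)$ is an item for $\vec n+\vec u$. In $\cM\otimes D^-(\alpha)$ it is an item for $(0,n_2,\dots,n_k)$. For each rule, every item so produced by $D_0$ is isomorphic to one produced by some $D_i$ with $i\ge1$. For the rules of a state we use the next configuration of the run, and for the predecessor rule a spare item. The remaining points of $\cM\otimes D_0$ belong to the top events of the branches, and their cones occur in $\cM\otimes D_1$ as well. In $\cM\otimes E_\rho$ the $c_0$-points form a ladder, and all of $\cM\otimes D_i$ lies above $(b_0,b)$ for $i\ge1$. So Lemma \ref{ladder} applies.

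$(\Psi4)$\ \ In $\cM\otimes H_0$, a point with event $e_0$ has a finite cone and lies in a cluster containing $r_1$ and $g_1$. It satisfies $T_1$ by Lemma \ref{tangle}. A numeral point of $\cM$ lies in no tangle, since its cone is a finite chain.

$(\Psi5)$\ \ Let a point $z$ of a static update of $\cM$ satisfy the antecedent. The $c_0$-points above $z$ project into $\br{\base}$, so there are finitely many. After restriction to $c_0$, the point $z$ still lies in a $0$-tangle. Now apply the last claim of Lemma \ref{tangle}.

$(\Psi6)$\ \ Again let $z$ satisfy the antecedent. No point above $z$ projects to any $b_l$. Otherwise, for the least such $l$, that point would have only one of $r_0,g_0$ above it, contrary to $\tg_0$. So there are finitely many $c_0$-points above $z$, and each is in the closure of a definable $1$-tangle. The union $W$ of these finitely many tangles is a definable $1$-tangle. Restriction to $\br{c_0}\cup W$ witnesses the consequent.

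For the real line we use the familiar Cantor set construction (cf.\ \cite{BG}). The model $\cM$ is countable, has finite clusters, and has no infinite strictly ascending chain. We show by well-founded induction that any open interval maps continuously and openly onto any cone. If the cone is a cluster, divide the interval into dense sets, one for each point. Otherwise take a Cantor set in the interval and divide it into dense subsets, one for each point of the bottom cluster. Map each complementary interval onto the cone of a strictly higher point, so that each such point is used for all gaps of infinitely many generations. An open set that meets the Cantor set is then mapped onto the whole cone, and an up-set that meets the bottom cluster is the whole cone. So the map is open and continuous. Finally, pull back the valuation and apply Lemma \ref{inv}.
\end{proof}

\subsection{From models to runs}

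Let $\cM$ now be any model in which $\Phi$ holds at some point. Let $O=\br{K\Psi}$. This set is open and $\Psi$ holds throughout it.

\begin{definition}
A \emph{piece} is a non-empty $0$-tangle of the form $S\cap U$, where $S\subseteq\br{\base}$ is definable and $U\subseteq O$ is open. A set $P$ is \emph{large} if $\Cl P$ includes a piece. A formula is large if its extension is.
\end{definition}

Large sets meet $O$. If $P$ is large and $P\subseteq\Cl P'$, then $P'$ is large. If $P\cup P'$ is large, then so is $P$ or $P'$: given a piece $Z\subseteq\Cl P\cup\Cl P'$, either $Z\subseteq\Cl P$, or $Z\setminus\Cl P$ is a piece included in $\Cl P'$.

\begin{lemma}[Transfer]\label{transfer}
Let $\rho=(D_0;D_1,\dots,D_l)$ be one of the rules and let $\chi$ be static. If $\an{D_0}\chi$ is large, then $\an{D_i}\chi$ is large for some $i\ge1$.
\end{lemma}
\begin{proof}
Put $P=\br{\an{D_0}\chi}$ and $P'=\bigcup_{i\ge1}\br{\an{D_i}\chi}$. Take a piece $S\cap U\subseteq\Cl P$, and suppose that $P'$ is not large. Replacing $U$ by $U\setminus\Cl P'$, we may assume that $U\cap\Cl P'=\emptyset$. Fix $x\in S\cap U$. We will show that $(x,a)\models T_0$ in $\cM\otimes E_\rho$, contradicting $(\Psi3)$.

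Each $\cM\otimes D_i$ is open for all agents in $\cM\otimes E_\rho$. Let $\delta=c_0\wedge\M(\gen\wedge\chi)$. By Lemmas \ref{inv} and \ref{data}.1, the extension of $\delta$ in $\cM\otimes E_\rho$ has the slices
\[
X_a=\br{\base}\cap\Cl(P\cup P'),\qquad X_b=\br{c_0\wedge\neg\base}\cap\Cl P',
\]
and its other slices are empty. Note that $S\cap U\subseteq X_a$ and $X_b\cap U=\emptyset$. Let $F$ be the static action with two events $a<b$, executable on $X_a$ and $X_b$. Then $\cM\otimes F$ is the subspace of $\cM\otimes E_\rho$ defined by $\delta$.

The set $S$ need not be definable in this subspace, and this is where $(\Psi5)$ is used. Let $Y$ consist of all points of $\cM\otimes F$ other than the $(y,a)$ with $y\in\Cl S$. It is open, with definable slices. Add two events to $F^Y$: one with precondition $t$, strictly above all events of $F^Y$, and one with precondition $d$, strictly above $(a,0)$ only. Let $\cN$ be the update of $\cM$ by this action, and let $z=(x,(a,0))$.

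The $c_0$-points of $\cN$ in $\pi^{-1}U$ project into $X_a\subseteq\Cl\br{t}$. So $z\models K(c_0\to\M t)$. Since $X_a\subseteq\Cl\br{d}$, the formula $c_0\wedge\M d$ defines in $\cN$ the points with event $(a,0)$. Those in $\pi^{-1}U$ form a copy of $X_a\cap\Cl S\cap U$. This is a $0$-tangle, because $S\cap U$ is dense in it. So $z\models T_0$ by Lemma \ref{tangle}.

By $(\Psi5)$ at $x$, the point $z$ satisfies $T_0$ in the $c_0$-subspace of $\cN$. By Lemma \ref{split}, that subspace is isomorphic to $\cM\otimes F$. Hence $(x,a)$ lies in a $0$-tangle defined in $\cM\otimes F$ by a static formula $\sigma$. The formula $\an{\delta}\sigma$ defines the same tangle in $\cM\otimes E_\rho$. So $(x,a)\models T_0$ there.
\end{proof}

\begin{lemma}[Finiteness]\label{finite}
If a guard $\alpha$ is large, then $\alpha\wedge\st(v_{1,n})$ is large for some $n\in\mathbb N$.
\end{lemma}
\begin{proof}
\textbf{Step 1.} \emph{There is a static $\sigma$ such that $\alpha\wedge\theta_0^\sigma$ is large.}

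Take a piece $S\cap U\subseteq\Cl\br{\alpha}$ and a point $x$ in it. Let $Y$ consist of the points of $\cM\otimes H_0$ that project into $\br{\alpha\vee\num}$. It is open, as $\br{\alpha}$ is relatively open in $\br{\gen}$. Add to $H_0^Y$ an event $e$, executable on $S$ and strictly below just the events $(f,1)$. Let $\cN$ be the update of $\cM$ by this action. By Lemma \ref{split}, it consists of $S\times\{e\}$ and a copy of $\cM\otimes H_0$ that is open for all agents. For a subset $W$ of this copy and $y\in S$,
\begin{equation}\label{glue}
(y,e)\in\Cl W\quad\text{iff}\quad y\in\Cl\pi(W\cap Y).
\end{equation}

We have $(x,e)\models\tg_0$, since $S\cap U$ is a $0$-tangle. By $(\Psi4)$ and Lemma \ref{inv}, $T_1$ holds in $\cN$ at the copy of $(y,e_0)$ for every $y\in\br{\alpha\wedge r_1}\cap O$. The closure of $\br{\alpha\wedge r_1}\cap O$ includes $S\cap U$. So $(x,e)\models K(c_0\to\M T_1)$ by (\ref{glue}).

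By $(\Psi6)$ at $x$, in some static update of $\cN$ a point over $(x,e)$ satisfies $\tg_0\wedge K(c_0\to\M\tg_1)$. The extension of this formula is a $0$-tangle included in $\Cl\br{\tg_1}$. Projecting both extensions to $\cN$, we obtain a definable $0$-tangle $S'\times\{e\}$ with $x\in S'\subseteq S$, and a definable $1$-tangle $W$ whose closure includes it. Let $\sigma$ define $W$. The set $W$ lies in the copy of $\cM\otimes H_0$, and $\sigma$ defines it there too.

Consider the slices of $W$ as a subset of $\cM\otimes H_0$. As $e_\infty$ is the top event, $W_{e_\infty}$ is a definable $1$-tangle of $\cM$ included in $\br{\num}$. By $(\Psi4)$ it is disjoint from $O$. Therefore $(W_{e_0}\cup W_{e_1})\cap O\subseteq\br{\theta^\sigma_0}$, and so $\pi(W\cap Y)\cap O\subseteq\br{\alpha\wedge\theta_0^\sigma}$. By (\ref{glue}), the piece $S'\cap O$ is included in $\Cl\br{\alpha\wedge\theta_0^\sigma}$.

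\textbf{Step 2.} \emph{If $m$ exceeds the modal depth of $\sigma$, then $\theta_0^\sigma\wedge h_{1,m}$ is not large.}

Suppose that $\chi=\theta^\sigma_s\wedge h_{1,l+1}$ is large. We use Lemmas \ref{data} and \ref{pump}.1. The formula $\an{D(\gen,\vec0)}\chi$ is equivalent to $\chi$. The formula $\an{D(\st(\neg h_{1,1}),\vec0)}\chi$ is unsatisfiable. The formula $\an{D(\gen,\vec1_1)}\chi$ implies $\theta^\sigma_{s+1}\wedge h_{1,l}$. So $\theta^\sigma_{s+1}\wedge h_{1,l}$ is large, by Lemma \ref{transfer} for the predecessor rule. If $\theta_0^\sigma\wedge h_{1,m}$ were large, $m$ such steps would make $\theta^\sigma_m$ large, contrary to Lemma \ref{pump}.2.

\textbf{Step 3.} By Steps 1 and 2, $G=\br{\alpha\wedge\neg h_{1,m}}$ is large. It is relatively open in $\br{\gen}$, and each of its points satisfies $v_{1,n}$ for exactly one $n<m$. In any non-empty relatively open subset of $G$, a point with the least such $n$ satisfies $\st(v_{1,n})$, because $\br{\neg h_{1,n+1}}$ is open. So $G\subseteq\Cl\bigcup_{n<m}\br{\alpha\wedge\st(v_{1,n})}$, and one of these finitely many sets is large.
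\end{proof}

\begin{proposition}\label{modelrun}
If $\Phi$ is satisfiable, then the machine has an infinite run.
\end{proposition}
\begin{proof}
Call a configuration $(q,\vec n)$ large if $\alpha_q\wedge\val(\vec n)$ is large. By $(\Psi1)$, $\br{\base}\cap O$ is a piece and $(q_0,\vec0)$ is large. It suffices to show that every large $(q,\vec n)$ has a large successor. Since large sets meet $O$, $(\Psi2)$ shows that $q$ is not a halting state.

\textbf{Case} increment or test. Take the rule $(D(\alpha,\vec u);D(\alpha_{q^*},\vec u'))$ of $q$ that applies to $\vec n$. Then $\alpha_q\wedge\val(\vec n)$ implies $\alpha$, and the successor is $(q^*,\vec n')$ with $\vec n+\vec u=\vec n'+\vec u'$. Let $\chi=\val(\vec n+\vec u)$. The formula $\an{D(\alpha,\vec u)}\chi$ is large by the first inclusion of Lemma \ref{data}.4. So $\an{D(\alpha_{q^*},\vec u')}\chi$ is large by Lemma \ref{transfer}. By the second inclusion, $(q^*,\vec n')$ is large.

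\textbf{Case} guess. Let $\chi=\st(\bigwedge_{j\ge2}v_{j,n_j})$. By Lemma \ref{data}, $\an{D^-(\alpha)}\chi$ is equivalent to $\alpha\wedge\chi$ for every guard $\alpha$. So $\alpha_{q'}\wedge\chi$ is large by Lemma \ref{transfer}. It is equivalent to a guard, because $\st$ distributes over conjunction. By Lemma \ref{finite}, $(q',(n,n_2,\dots,n_k))$ is large for some $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The formula $\Phi$ is computable from the machine and has the stated form. Propositions \ref{runmodel} and \ref{modelrun} give all the lower bounds.

For the upper bound, read $\Box$ as a countable conjunction and remove the actions by the reduction laws, which extend to countable conjunctions. Each formula thereby becomes a formula of $L_{\omega_1\omega}$ about a set of points and a base for each topology. By the L\"owenheim--Skolem theorem for $L_{\omega_1\omega}$, a satisfiable formula has a countable model with countable bases. Such a model is coded by a real. The truth table for all formulas in all its iterated updates is the unique set that satisfies the semantic clauses, and these clauses are arithmetical in the code and the table. So satisfiability is $\Sigma^1_1$. The same argument applies with preorders in place of bases.
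\end{proof}

\begin{corollary}
Neither the validities of all models nor those of preordered models have a recursive axiomatization.
\end{corollary}

\section{Decidability of effort}\label{effort}

We now eliminate the quantifier of the effort semantics in favour of the tangled closure operator \cite{DO,FD}. The language $\cL_{\tc}$ has variables, Boolean connectives, and formulas $\tc_i\Gamma$ for finite non-empty $\Gamma\subseteq\cL_{\tc}$. A set $S$ is \emph{$\Gamma$-tangled} (for agent $i$) if $S\subseteq\Cl_i(S\cap\br{\gamma})$ for all $\gamma\in\Gamma$. The extension of $\tc_i\Gamma$ is the largest such set.

This extension is $\tau_i$-closed, and $\tc_i\{\phi\}$ expresses $\M_i\phi$. In a finite preorder, $\tc_i\Gamma$ holds at a point iff some cluster above it \emph{witnesses} $\Gamma$, that is, contains a $\gamma$-point for each $\gamma\in\Gamma$. Morphisms preserve the truth values of $\cL_{\tc}$, since images and preimages of tangled sets are tangled.

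\begin{lemma}\label{redtc}
If $\phi$ and the preconditions of $E$ are in $\cL_{\tc}$, then $\an{E,e}\phi$ is effectively equivalent to a formula of $\cL_{\tc}$.
\end{lemma}
\begin{proof}
It suffices to add the following reduction law, in which $C$ ranges over the $\le_i$-clusters above $e$:
\[
\an{E,e}\tc_i\Gamma\leftrightarrow\pre(e)\wedge\textstyle\bigvee_C\tc_i\Gamma_C,\qquad\text{where }\ \Gamma_C=\big\{\bigvee_{f\in C}\an{E,f}\gamma\mid\gamma\in\Gamma\big\}.
\]
Suppose that $x\models\pre(e)$ and $x$ lies in a $\Gamma_C$-tangled set $S$. By (\ref{cl}), the points of the update in $S\times C$ form a $\Gamma$-tangled set with $(x,e)$ in its closure.

Conversely, let $(x,e)$ lie in a $\Gamma$-tangled set $W$, and let $x\in U\in\tau_i$. Choose a $\le_i$-maximal $f\ge_ie$ such that $W_f$ meets $U$, and let $C$ be its cluster. Then $W\cap(U\times C)$ is non-empty and relatively open in $W$, so its projection is a non-empty $\Gamma_C$-tangled subset of $U$. Thus every neighbourhood of $x$ meets the closed set $\br{\bigvee_C\tc_i\Gamma_C}$, which therefore contains $x$.
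\end{proof}

\subsection{Selecting finite models}

Fix a finite subformula-closed $\Sigma\subseteq\cL_{\tc}$, with set of variables $Q$. A \emph{type} is a subset of $\Sigma$ that respects $\neg$ and $\wedge$. The type of a point of a model is the set of members of $\Sigma$ true there.

\begin{definition}
An \emph{$i$-component} is a finite preorder $\le_i$ whose points carry types, with a root strictly below all other points, such that a formula $\tc_i\Gamma\in\Sigma$ is in the type of a point iff, according to the types, some cluster above that point witnesses $\Gamma$.

Let $F$ be a finite set of typed points with preorders for some agents. A \emph{simulation} of $F$ in $\cM$ is a family $(X_f)_{f\in F}$ of subsets of $X$ such that the points of $X_f$ agree with $f$ on $Q$, and $X_f\subseteq\Cl_iX_g$ whenever $f\le_ig$. It \emph{starts at} $x$ if $x$ is in the set assigned to the root.
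\end{definition}

Simulations are closed under unions, so there is a largest one.

\begin{lemma}\label{select}
Let the points of $\cM$ carry finitely many labels, where the label determines the type. For all $x$ and $i$, some labelled $i$-component has a simulation that starts at $x$ and in which the points of each $X_f$ have the label of $f$. Its size is bounded computably in $|\Sigma|$ and the number of labels.
\end{lemma}
\begin{proof}
All topological terms refer to $\tau_i$, and all simulations respect labels. Let $\Delta(y)$ be the set of formulas $\tc_i\Gamma\in\Sigma$ true at $y$. We use induction on $|\Delta(x)|$. The set $N=\{y\mid\Delta(y)\subseteq\Delta(x)\}$ is open. Let $L=\{y\mid\Delta(y)=\Delta(x)\}$. By induction, each $y\in N\setminus L$ has a component $F_y$ of bounded size. Divide $N$ into finitely many \emph{parts}: $L$ according to labels, and $N\setminus L$ according to the isomorphism type of $F_y$. The points of a part all have the same type.

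Let $R(y)$ be the set of parts whose closure contains $y$. Every $y$ has a neighbourhood on which $R(\cdot)\subseteq R(y)$. So in any non-empty relatively open subset of $L$, the function $R(\cdot)$ is constant near a point where it is minimal. Hence the points near which $R(\cdot)$ is constant on $L$ are dense in $L$. As there are finitely many values, there is a relatively open $L'\subseteq L$ with $x\in\Cl L'$ on which $R(\cdot)$ has a constant value $R$.

Let $F$ have a root labelled as $x$. Above it put a cluster $C$ with one point for each part of $L$ in $R$. Above $C$ put disjoint copies of the components belonging to the parts of $N\setminus L$ in $R$. Assign $\{x\}$ to the root. To the point of $C$ for a part $Z$ assign $Z\cap L'$, which is dense in $L'$. On the copy for a part $Z$ use the largest simulation, whose root set includes $Z$. This gives a simulation, and the size of $F$ is computably bounded.

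It remains to check the condition on $\tc_i\Gamma$ at the root and on $C$. The types there contain exactly the $\tc_i$-formulas in $\Delta(x)$. If a cluster of $F$ witnesses $\Gamma$, then the union of its assigned sets is $\Gamma$-tangled and has $x$ in its closure. So $\tc_i\Gamma\in\Delta(x)$. Conversely, let $\tc_i\Gamma\in\Delta(x)$. If it holds on a part of $N\setminus L$ in $R$, the corresponding copy contains a witnessing cluster. Otherwise take $y\in L'$ and $\gamma\in\Gamma$. Since $y\in\Cl\br{\tc_i\Gamma\wedge\gamma}$, some part in $R$ satisfies $\tc_i\Gamma\wedge\gamma$, and it must be a part of $L$. So $C$ witnesses $\Gamma$.
\end{proof}

An \emph{$i$-tree of height $0$} is a typed point. An \emph{$i$-tree of height $h+1$} is an $i$-component in which, for all $j\ne i$, every non-root point is made the root of a new $j$-tree of height $h$. A \emph{tree of height $h$} consists of one $i$-tree of height $h$ for each agent, with a common root. Distinct $i$-components of a tree are disjoint. So, on adding reflexive loops and reading the valuation off the types, a tree becomes a finite preordered model. The root has \emph{level} $0$, and the non-root points of a component whose root has level $l$ have level $l+1$.

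\begin{lemma}\label{trees}
Let $h$ bound the modal depth of the formulas in $\Sigma$.
\begin{enumerate}
\item The root of a tree of height $h$ satisfies exactly those members of $\Sigma$ that are in its type.
\item For every point $x$ of a model, some tree of height $h$ has the type of $x$ at its root and a simulation starting at $x$. Its size is at most a number $B$ computable from $\Sigma$ and $h$.
\item For a tree $F$ one can compute formulas $\simu_f\in\cL_{\tc}$ that define the largest simulation of $F$ in every model.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The $\le_i$-cone of a point of level $l<h$ lies in an $i$-component and consists of points of level at most $l+1$. By induction on formulas, truth agrees with the type at level $l$ for the members of $\Sigma$ of depth at most $h-l$.

2. We find $i$-trees for all points and agents by induction on the height. Label each point by its type and by the isomorphism types of its $j$-trees of the previous height, for $j\ne i$. The number of labels is computably bounded. Apply Lemma \ref{select}, and attach to each non-root point $f$ the trees named in its label. On the new points use the largest simulations of those trees. Their root sets include $X_f$, and no new point is below $f$, so the result is a simulation.

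3. Let $\loc_f$ be the conjunction of the $Q$-literals true at $f$ and of all $\M_j\simu_g$ such that $j\in\cA$ and $g$ is strictly $\le_j$-above $f$. For the root let $\simu_f=\loc_f$. Any other $f$ is a non-root point of exactly one component, say for agent $i$. With $C$ its cluster there, let $\simu_f=\loc_f\wedge\tc_i\{\loc_g\mid g\in C\}$. This recursion runs from the top of the tree downwards, and the formulas define a simulation. For any simulation $(X_f)$, induction along the same recursion gives $X_g\subseteq\br{\loc_g}$ for $g\in C$. So $\bigcup_{g\in C}X_g$ is $\{\loc_g\mid g\in C\}$-tangled, and $X_f\subseteq\br{\simu_f}$.
\end{proof}

\subsection{Eliminating the quantifier}

\begin{theorem}\label{dec}
Let the set of agents be finite. Under the effort semantics, every formula of $\cL$ is effectively equivalent to a formula of $\cL_{\tc}$, every satisfiable formula has a finite model, and validity is decidable.
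\end{theorem}
\begin{proof}
We use two facts about simulations.

(a) Let $(X_f)$ be a simulation of a tree $F$ in $\cM$, and form the update of $\cM$ by $(X_f)_{f\in F}$. Then $(x,f)$ satisfies the same $\cL_{\tc}$-formulas over $Q$ as $f$ does in $F$. Indeed, the projection to $F$ is continuous and respects $Q$. It is open, because $\{g\ge_if\mid X_g\cap U\ne\emptyset\}$ is a $\le_i$-up-set for $U\in\tau_i$.

(b) The image under $\pi$ of a simulation in an update of $\cM$ is a simulation in $\cM$, since $\pi$ is continuous.

By Lemma \ref{redtc} it suffices to eliminate $\Diamond\phi$ for $\phi\in\cL_{\tc}$. Let $\Sigma$ be the set of subformulas of $\phi$, and take $h$ and $B$ as in Lemma \ref{trees}. List the finitely many trees of height $h$ and size at most $B$ that have $\phi$ in the type of the root. We claim that $\Diamond\phi$ is equivalent to the disjunction of the formulas $\simu_f$ for their roots $f$.

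If one of these holds at $x$, then the update by $(\br{\simu_g})_{g\in F}$ witnesses $\Diamond\phi$, by (a) and Lemma \ref{trees}.1. Conversely, let $\phi$ hold at a point $(x,e)$ of an update. By Lemma \ref{trees}.2, a listed tree has a simulation starting at $(x,e)$. By (b) it has one in $\cM$ starting at $x$. This proves the claim.

Finally, by Lemma \ref{trees}, $\phi\in\cL_{\tc}$ is satisfiable iff the list is non-empty, and then each listed tree is a finite model of $\phi$.
\end{proof}

\begin{corollary}\label{fin}
The relations $\models$ and $\eff$ agree on finite models. A formula is valid for $\eff$ iff it is valid for $\models$ on all finite models. The validities of $\models$ form a proper subset of those of $\eff$.
\end{corollary}
\begin{proof}
By the proof of Theorem \ref{dec}, a formula $\Diamond\phi$ that is true for $\eff$ is witnessed by an update by extensions of $\cL_{\tc}$-formulas. In a finite model these are definable, because greatest fixed points are reached in finitely many steps. The first claim follows by induction. The second follows from the finite model property, and the third from the second and (\ref{sep}).
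\end{proof}

\begin{proposition}\label{unres}
$\cM,x\eff\Box\phi$ iff $\cM,x\eff[E,e]\phi$ for all actions $E$, static or not, and all $e\in E$.
\end{proposition}
\begin{proof}
Only the direction from right to left needs proof. By the proof of Theorem \ref{dec}, it suffices to express in $\cL$ each $\simu_f$, for a tree $F$ of height $h$. Choose static formulas $\delta_f$ over $Q$ that imply the literals of $f$ and define in $F$ the set of points statically equivalent to $f$. The conjunction $J_0$ of all $\delta_f\to\M_i\delta_g$ with $f\le_ig$ holds throughout $F$. Let $J_{m+1}=\bigwedge_iK_iJ_m$. For the root put $\chi_f=\delta_f\wedge J_h$. For a non-root point $f$ of an $i$-component, of level $l$, put $\chi_f=\delta_f\wedge K_iJ_{h-l}$.

If $f\le_ig$ and $f\ne g$, then $\chi_f$ implies both $\M_i\delta_g$ and the second conjunct of $\chi_g$, whose extension is $\tau_i$-open. So the $\chi_f$ define a simulation in every model. By (b), $\Diamond\chi_f$ implies $\simu_f$. Since $F,f\models\chi_f$, the converse holds by (a).
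\end{proof}

\section{Comparison to other work}\label{comp}

The closest earlier work is that of Hales and his co-authors. Their synthesis theorems for $K$, $K45$ and $S5$ \cite{Hales13,FHT,Hales16} provide, for each goal formula, an action with modal preconditions that achieves the goal whenever some refinement \cite{RML} does. Section \ref{ex} shows that such synthesis fails for $S4$. Theorem \ref{main} shows that no other method can restore decidability or recursive axiomatizability. We are not aware of an earlier undecidability result for arbitrary action model logic on $S4$.

For arbitrary \emph{announcements} on $S5$ models, satisfiability is decidable with one agent and undecidable with more \cite{ADF}. Galimullin and Kuijer \cite{GK} prove $\Sigma^1_1$-hardness using three agents and common knowledge. These proofs encode tilings by letting different agents move in different directions. Ours uses a single interior operator. The representation of machine registers by chains in transitive frames is a well-known technique, see \cite{CZ}. The ladder is a form of the usual example showing that tangled closure is not modally definable \cite{DO,FD}. The new steps are its use as an inclusion test (Lemma \ref{transfer}) and the bound on guesses (Lemma \ref{finite}).

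Section \ref{effort} is closer to known results. The effort semantics is a topological counterpart of the refinement quantifier, and Hales \cite{Hales16} shows that refinement modal logic on $K4$ is decidable and more expressive than modal logic. Fern\'andez-Duque \cite{FD} shows that simulability by a finite transitive model is definable by tangled closure, and our formulas $\simu_f$ are a multi-agent version of his. For the single-agent logic of tangled closure and its finite model property see \cite{GH}.

Our setting differs from that of \cite{DKO} in two ways. First, an announcement there restricts the model to the interior of a set. We cannot ask that preconditions be open for all agents: the projection $\pi$ would then be a morphism, and no action would change any truth value. Second, \cite{DKO} has $S5$ knowledge, with open cells, next to an interior modality. We use interior as the only static modality. In particular, our theorems concern the logic of actions, and we make no claim about the announcement logic $APAL_{int}$ of \cite{DKO}.

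\section{Conclusions}

With one topology for each agent, quantification over describable actions and quantification over all finite actions give very different logics. The first is $\Pi^1_1$-complete, already for one agent. The second is decidable, is the finite-model logic of the first, and satisfies the unrestricted reading of `after every action'. For a topological logic of arbitrary actions, this is a reason to take effort as the primitive notion.

Several questions remain. Our reduction nests the quantifier twice, and we have not determined the complexity of the fragment without nesting. It also places explicit actions in front of the quantifier, so it does not cover the language with only $K_i$ and $\Box$. Finally, it would be interesting to know for which classes of models between $S4$ and $S5$ the logic of arbitrary actions is decidable.

\end{document}
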